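# POLYNOMIAL-TIME GUIDANCE UNDER RANDOM LINEAR CONSTRAINTS FOR DIFFUSION PRIORS WITH A CONCENTRATED, SLOWLY DECAYING LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverse problems ask for samples that fit given measurements and follow a learned prior. Training-free guidance draws such samples from a diffusion model, but its bias is intractable to remove in the worst case. We show that, for random linear measurements, a condition on the scalar denoising loss suffices to remove it. Take any prior on the unit ball. Suppose its per-sample loss, plus the measurement noise variance, concentrates within relative error $D^{-1/2}$ around a known curve $v$, and that $1/v$ grows at rate at most $1/D$ in the signal-to-noise ratio. Let $n$ bound the problem size and the inverse noise level. Given $k$ noisy Gaussian measurements of a prior sample, with $\log n\lesssim k\lesssim D/\log n$, our algorithm samples the early-stopped posterior in polynomial time, with expected total variation error $O(1/n)$. It needs only inverse-polynomial $L^2$ accuracy of the denoiser. We assume no log-concavity, isoperimetry or Lipschitz bound, and the result covers priors on curved manifolds and fractals. The range of $k$ is optimal up to logarithmic factors: for $k\gg D\log^2 n$, some such priors require superpolynomially many calls to an approximate denoiser.

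## 1 INTRODUCTION

In compressed sensing and scientific imaging, the measurements often leave many signals possible, and we want a representative sample of them. A pre-trained diffusion model supplies the prior. Training-free guidance then imposes the measurements at test time (Chung et al., 2023).

Proximal Diffusion Guidance (ProxDG; Anonymous, 2027) has two aims in this setting: keep samples on the noisy data manifold, and end at the true constrained posterior. Its authors construct a probability path with the right endpoint. They note that the sampler does not follow this path, and that sequential Monte Carlo (SMC) removes the bias asymptotically. The cost of that correction is left open.

Two obstacles stand in the way. First, posterior sampling is cryptographically hard in general (Gupta et al., 2024). Second, a learned denoiser is accurate only where noisy data typically lie. Elsewhere even the exact denoiser is poorly behaved. For a curved manifold, its Lipschitz constant diverges as the noise vanishes.

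We introduce **Anchored Diffusion Guidance**, which overcomes both obstacles for random linear measurements of a prior sample. We make three contributions.

- **Posterior sampling from the loss curve.** If the denoising loss concentrates and decays slowly, with parameter $D$, we sample the early-stopped posterior in polynomial time for $\log n\lesssim k\lesssim D/\log n$ (Theorem 4.3). An $L^2$-accurate denoiser suffices. For priors with a smooth density, a final projection handles exact constraints (Corollary 4.4).
- **An inequality from loss to overlaps.** Our analysis needs exponential tails for the inner product of two denoised samples. We derive them from the loss, through an inequality that holds for every bounded prior (Proposition 4.5).
- **A nearly matching lower bound.** For $k\gtrsim D\log^2 n$, some priors in the class require $\exp(\Omega(k/(D\log n)))$ calls to a denoiser with small random errors (Theorem 5.2).

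## 2 RELATED WORK

Gradient guidance is biased even with exact scores (Porteous et al., 2026). Twisted SMC corrects it as the number of particles grows (Wu et al., 2023). Polynomial-time guarantees need more structure. Bruna & Han (2024) give conditions under which the posterior can be transported to a log-concave one. Xun et al. (2025) treat log-concave priors with $L^4$-accurate scores, and allow arbitrary measurement matrices. For random measurements, Cui et al. (2024) treat i.i.d. priors in KL divergence per coordinate, and Lee et al. (2026) treat Bernoulli–Gaussian priors. We know of no earlier total variation guarantee whose hypothesis on a bounded prior concerns only its denoising loss.

Our method builds on ideas from spin glass theory. The guidance weight is a form of the TAP free energy (Thouless et al., 1977). Its critical points resemble the fixed points of denoising-based message passing (Metzler et al., 2016), whose standard analysis assumes a Lipschitz denoiser (Berthier et al., 2020). Fan et al. (2021) count TAP critical points with the Kac–Rice formula, and Celentano et al. (2023) study their stability in linear models. El Alaoui et al. (2022) combine TAP with diffusion sampling. Davies et al. (2026) and Li (2026) obtain total variation guarantees this way for specific spin models. We follow a root along a path of typical random instances, as do Beltrán & Pardo (2009). The proof of Proposition 4.5 is in the style of Lehec (2013).

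## 3 BACKGROUND

**The diffusion process.** Let $q$ be a probability measure on the unit ball of $\mathbb R^d$, and let $X\sim q$. We index a noisy sample $x_t=\alpha_tX+\sigma_t\epsilon$ by $\tau=\alpha_t^2/\sigma_t^2$ and rescale it to $\theta=\alpha_tx_t/\sigma_t^2$. The generative process is then $\theta_\tau=\tau X+W_\tau$, with $W$ a Brownian motion (Eldan, 2013). Given the path up to time $\tau$, the law of $X$ is
$$q_{\theta,\tau}(dx)=\exp\big(\theta\cdot x-\tau|x|^2/2-\Lambda(\theta,\tau)\big)\,q(dx).$$
The denoiser is $\hat x=\nabla\Lambda$, its Jacobian is the covariance $\Sigma=\nabla^2\Lambda$, and $\partial_\tau\Lambda=-(\operatorname{tr}\Sigma+|\hat x|^2)/2$. Derivatives of $\Lambda$ of each fixed positive order are bounded, because they are cumulants of bounded variables. With $\varphi_b$ the density of $\mathcal N(0,bI)$, the transition density from $\tau$ to $\tau+b$ is
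$$p(\theta'\mid\theta)=\varphi_b(\theta'-\theta)\exp\big(\Lambda(\theta',\tau+b)-\Lambda(\theta,\tau)\big).\tag{1}$$

**Guided sampling.** We observe $A$ and $y=AX+\eta w$. Here $A\in\mathbb R^{k\times d}$ and $w\in\mathbb R^k$ have independent standard Gaussian entries, and $0<\eta\le1$. Write $\mathbf P$ for the joint law of $X$, its diffusion path, $A$ and $y$. Define
$$\ell(x)=\varphi_{\eta^2}(y-Ax),\qquad Z=\int\ell\,dq,\qquad Z_\tau(\theta)=\int\ell\,dq_{\theta,\tau}.$$
The target is $\pi=\ell q/Z$, and the ideal guidance function is $-\log Z_\tau$. ProxDG approximates it by a Moreau envelope of $-\log\ell$, evaluated at $\hat x(\theta,\tau)$.

**Conventions.** Fix $n\ge\max\{d,k,1/\eta\}$, which we may take large. Set
$$L=C_1\log n,\qquad\beta=e^{-L},\qquad m=k-1,$$
where the absolute constant $C_1$ is chosen last. The absolute constants $c,C$ may change between lines and do not depend on $C_1$. We write $\mathrm{poly}$ for $n^C$. A quantity is *negligible* if it is at most $n^C\beta^c$.

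## 4 ANCHORED DIFFUSION GUIDANCE

### 4.1 Sampling from the Loss Curve

**Assumption 4.1 (Loss curve).** There is a nonincreasing $v:[\log n,\infty)\to[\eta^2,\infty)$ such that $1/v$ is $(1/D)$-Lipschitz and, for every $\tau\ge\log n$,
$$\mathbf P\Big(\big||X-\hat x(\theta_\t)|^2+\eta^2-v(\tau)\big|>\gamma\,v(\tau)\Big)\le\beta,\qquad\gamma:=D^{-1/2},\tag{2}$$
where $\hat x(\theta_\tau)$ abbreviates $\hat x(\theta_\tau,\tau)$.

**Assumption 4.2 (Learned denoiser).** For every $\tau\ge0$, we have $\mathbb E|\hat x_{\rm net}(\theta_\tau,\tau)-\hat x(\theta_\tau,\tau)|^2\le\beta$. Calls may use independent internal randomness.

The parameter $D$ acts as an intrinsic dimension. On a manifold of dimension $p$, the small-noise loss is about $p/\tau$, so $1/v$ has slope about $1/p$. Both assumptions concern only typical noisy samples.

**Theorem 4.3.** *Assume 4.1 and 4.2, and let $CL\le k\le cD/L$. Given $A,y,\eta,v$, Algorithm 1 uses $n^{O(1)}$ denoiser calls and arithmetic operations. Its output $x$ satisfies*
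$$\mathbb E_{A,y}\,\big\|\mathrm{Law}(x\mid A,y)-\pi*\mathcal N(0,n^{-6}I)\big\|_{\rm TV}\le C/n .$$

The Gaussian convolution is the usual early stopping. For a smooth prior we can remove both it and the measurement noise.

**Corollary 4.4 (Hard constraints).** *In addition, let $k\le d/2$, and suppose that translating $q$ by any $h$ changes it by at most $F|h|$ in total variation. Given exact measurements $y=AX$, run Algorithm 1 on $y+\eta w$ and project its output onto $\{x:Ax=y\}$. The result is feasible. Its expected total variation distance from $q(\cdot\mid Ax=y)$ is at most $C(1/n+F\eta)$.*

The next inequality is why a condition on the loss suffices.

**Proposition 4.5.** *Let $\nu$ be a probability measure with bounded support, and let $t>0$. Let $P_x=\mathcal N(tx,tI)$, $P_\nu=\int P_x\,\nu(dx)$ and $i(x)=\mathrm{KL}(P_x\|P_\nu)$. For every $x$,*
$$\int\exp\Big(\frac{i(x)+i(x')}2-\frac t4|x-x'|^2\Big)\,\nu(dx')\le1 .$$

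By Girsanov's theorem, $2i(x)$ is the expected denoising loss on the sample $x$, integrated over $[0,t]$. So samples that stay hard to denoise cannot have much mass near one another.

### 4.2 Computing the Guidance Weight

At time $\tau$, let $b$ solve $b=m/v(\tau+b)$. The right side is a contraction in $b$, so the solution is unique. Write $\tau'=\tau+b$ and $v=v(\tau')$. In place of the Moreau envelope we use a critical value of
$$\Phi(\mu,z)=\log\int\exp\Big(\sqrt b\,\mu\cdot(Ax-y)-\frac b2|x-z|^2\Big)\,q_{\theta,\tau}(dx),\qquad|\mu|=1 .$$
Its critical points correspond to solutions $(\theta',\mu,\lambda)$ of
$$\theta'=\theta+\sqrt b\,A^\top\mu+bz,\qquad\frac{y-Az}{\sqrt v}=\lambda\sqrt m\,\mu,\qquad|\mu|=1,\tag{3}$$
where $z=\hat x(\theta',\tau')$. We call a solution an **anchor**, and define its weight by
$$g=\Big(\frac e{2\pi v}\Big)^{m/2}e^{\Phi},\qquad\Phi=\Lambda(\theta',\tau')-\Lambda(\theta,\tau)-\sqrt b\,\mu\cdot y-\frac b2|z|^2 .\tag{4}$$

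Like a proximal point, $z$ balances the measurements against the prior. It is also an output of the denoiser. Indeed, the first equation in (3) is an implicit diffusion step whose noise is a unit combination of the rows of $A$. We show that the resulting $\theta'$ is distributed like a true noisy sample, up to polynomial factors. The learned denoiser is therefore accurate there.

### 4.3 Sampling with Particles

Let $\tau_0=\log n$ and $T=n^6$. Take a uniform grid $\tau_0<\dots<\tau_J=T$ with inverse-polynomial step $\Delta$. Put $E_j=\exp(\Lambda(\theta_j,\tau_j)-\Lambda(\theta_0,\tau_0))$.

**Algorithm 1** (Anchored Diffusion Guidance; details in Appendix D).

1. Draw $N$ particles $\theta_0$ at time $\tau_0$ with the unguided sampler.
2. For each particle, add heavy noise to $y$, so that (3) has a nearly explicit solution. Remove the noise gradually, following the anchor by Newton steps. Give the particle weight $G_0=g$.
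3. For $j=1,\dots,J$, resample the particles and add independent $\mathcal N(0,\Delta I)$ increments. Update each anchor by one Newton step. Reweight by $G_j/G_{j-1}$, where $G_j=E_jg$ for $j<J$ and $G_J=E_J\,\ell(\theta_J/T)$.
4. Return $\theta_J/T$ for one particle, drawn according to the final weights.

A particle whose anchor fails a conditioning test gets weight zero. We prove that $g$ has polynomial total mass and rarely underestimates $Z_\tau$ by more than a polynomial factor. Polynomially many particles then suffice.

## 5 EXAMPLES AND LOWER BOUND

**Proposition 5.1.** *Let $q_0$ be the law of $p^{-1/2}(U_1,\dots,U_p)$, with independent blocks $|U_i|\le1$. Let $v$ be its mean denoising loss plus $\eta^2$. Suppose each $|U_i-\mathbb E[U_i\mid\theta_\tau]|^2$ has subexponential norm at most $\kappa v(\tau)$, where $\kappa\ge1$. Then every prior $q\le e^hq_0$ with $h+L\le p$ satisfies Assumption 4.1 with*
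$$D=\frac{cp}{\kappa^2(h+L)} .$$
*The constant $\kappa$ is bounded independently of $p$ in two cases:*

1. *The blocks are arbitrary and $\eta$ is a constant.*
2. *The blocks have fixed dimension and are uniformly Ahlfors regular. That is, balls of radius $\rho\le1$ centered on the support have mass comparable to $\rho^\alpha$, with $\alpha>0$. Here $\eta\ge1/n$ is arbitrary.*

Case 2 includes products of circles, of unions of disjoint curves, and of Cantor measures. It also includes their restrictions to arbitrary sets of measure $e^{-h}$, which need have no product structure. For $h=O(\log n)$, Theorem 4.3 handles order $p/\log^2n$ nearly noiseless measurements.

**Theorem 5.2.** *Let $p\ge C$, $n=d=pk$ and $k\ge CpL$, and let $\eta$ be a small absolute constant. For every algorithm making at most $e^{k/p}$ denoiser calls, there are a prior and a randomized denoiser satisfying Assumptions 4.1 and 4.2 with $D=cp/L$, for which the error in Theorem 4.3 is at least $1/2$.*

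## 6 LIMITATIONS AND FUTURE WORK

Our result has three main limitations. First, the measurements must be Gaussian and generated by a prior sample. We do not cover structured operators, nonlinear constraints, or $k<CL$. Second, Assumption 4.1 can force a small $D$, for instance when the loss varies widely between samples. We have not measured $D$ on real data. Third, the polynomial running time has a large degree, and we do not claim that the algorithm is practical. A gap of order $\log^3n$ also remains between our two thresholds.

## REFERENCES

Anonymous. Guiding diffusion samplers with black-box optimization solvers. Submitted to *ICLR*, 2027.

C. Beltrán and L. M. Pardo. Smale's 17th problem: average polynomial time to compute affine and projective solutions. *J. Amer. Math. Soc.*, 2009.

R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

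J. Bruna and J. Han. Provable posterior sampling with denoising oracles via tilted transport. *NeurIPS*, 2024.

M. Celentano, Z. Fan, L. Lin, and S. Mei. Mean-field variational inference with the TAP free energy. Preprint, 2023.

H. Chung et al. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.

H. Cui, Z. Yu, and J. Liu. Sampling from the random linear model via stochastic localization up to the AMP threshold. arXiv:2407.10763, 2024.

E. Davies, H. Lee, J. S. Sandhu, and J. Shi. Potential Hessian ascent III. arXiv:2605.03718, 2026.

P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

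Z. Fan, S. Mei, and A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 2021.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

I. Lee, X. Xu, and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.

Z. Li. Sampling in the replica symmetric regime. arXiv:2610.08199, 2026.

C. Metzler, A. Maleki, and R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

W. Porteous et al. Diffusion-based posterior sampling: a Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

D. Thouless, P. Anderson, and R. Palmer. Solution of "Solvable model of a spin glass". *Phil. Mag.*, 1977.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

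L. Wu et al. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.

Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. Preprint, 2025.

## A TYPICAL NOISY SAMPLES

### A.1 Setup

Appendices A–E assume the hypotheses of Theorem 4.3. Decreasing $D$ preserves Assumption 4.1, so we may take $D\le\mathrm{poly}$. We will often use $mL\gamma^2\le c$.

Adding any $s\ge0$ to both $\eta^2$ and $v(\cdot)$ also preserves the assumption. All bounds in Appendices A–C are uniform in $s$, except Proposition C.3, which we use only for $s=0$.

Fix $\tau\ge\log n$, with $b,\tau',v$ as in Section 4.2. Since $1/v(\tau)\ge1/v-b/D$, we have $v(\tau)\le2v$. For points $\theta'$ and $x$, write
$$q'=q_{\theta',\tau'},\quad z=\hat x(\theta',\tau'),\quad S=\frac{\Sigma(\theta',\tau')}v,\quad u=x-z,\quad r^2=|u|^2+\eta^2,\quad\hat u=\frac ur .$$
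Let $\mathcal T(\theta')$ be the set of $x$ such that $|r^2/v-1|\le\gamma$ and
$$v\int_0^{D/v}\mathbf P\big(\text{the deviation in (2) occurs at time }\tau'+t\ \big|\ \theta_{\tau'}=\theta',X=x\big)\,dt\le1 .$$

### A.2 From Loss to Overlaps

*Proof of Proposition 4.5.* Take any $\nu'$ with $h=\mathrm{KL}(\nu'\|\nu)<\infty$. Let $X'\sim\nu'$, $Y_s=sX'+W_s$ and $\bar x_s=\mathbb E[X'\mid Y_s]$. The innovation $V=Y_t-\int_0^t\bar x_s\,ds$ has law $\mathcal N(0,tI)$. By Duncan (1970), the mutual information between $X'$ and the path is
$$I=I(X';Y_t)=\tfrac12\int_0^t\mathbb E|X'-\bar x_s|^2\,ds .$$
Hence $I(X';V)\le I$, and $\mathbb E[V\cdot X']=\int_0^t\mathbb E[(X'-\bar x_s)\cdot X']\,ds=2I$.

Apply the Gibbs variational principle with the conditional law of $X'$ given $V$:
$$-i(x)=\mathbb E\log\int e^{V\cdot(x'-x)-t|x'-x|^2/2}\,\nu(dx')\ \ge\ 2I-\tfrac t2\mathbb E|X'-x|^2-(I+h).$$
Also $\mathbb E\,i(X')=I+\mathrm{KL}(P_{\nu'}\|P_\nu)\le I+h$. Combining the two bounds gives
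$$\mathbb E\Big[\frac{i(x)+i(X')}2-\frac t4|x-X'|^2\Big]\le h .$$
This holds for every $\nu'$, so the variational principle gives the claim. □

**Lemma A.1.** *For every $\theta'$ and $\rho\ge0$,*
$$(q'\otimes q')\big(x,x'\in\mathcal T,\ |u\cdot u'|\ge\rho v\big)\le2e^{2-D\rho^2/8}.$$

*Proof.* We may assume $0<\rho\le2$. Apply Proposition 4.5 to $\nu=q'$, with $t=2\alpha/(\gamma v)$ and $\alpha=\rho/(4\gamma)$. Then $t\le D/v$. Since $v(\tau'+s)\ge v-sv^2/D$, every $x\in\mathcal T$ satisfies
$$\tfrac t2|u|^2-i(x)\le t\gamma v+\frac{t^2v^2}{4D}+1\le2+2\alpha^2 .$$
Expanding $|x-x'|^2$ therefore gives
$$\iint_{\mathcal T^2}e^{t\,u\cdot u'/2}\,dq'dq'\le e^{2+2\alpha^2}.$$
The same bound holds with $-t$ in place of $t$, because $\iint_{\mathcal T^2}(u\cdot u')^j=|\int_{\mathcal T}u^{\otimes j}|^2\ge0$ for every $j$. Markov's inequality completes the proof. □

**Lemma A.2.** *Let $(\theta,\theta')=(\theta_\tau,\theta_{\tau'})$ and $x=X$. With $\xi$ an independent standard normal, set*
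$$\omega=\theta'-\theta-bz,\qquad\lambda=\frac{\eta^2}v+\frac{\omega\cdot u+\eta\sqrt b\,\xi}m .\tag{5}$$
*Let $\delta=C\sqrt{L/m}$. Outside an event of negligible probability, $X\in\mathcal T$ and*
$$\operatorname{tr}S^2\le C\gamma^2,\qquad\hat u^\top S\hat u\le CL\gamma^2,\qquad|\operatorname{tr}S+\lambda-1|\le\delta,\qquad\lambda\ge-\delta .\tag{6}$$

*Proof.* **Covariance.** Markov's inequality gives $\mathbf P(X\notin\mathcal T)\le(D+1)\beta$. Let $X'$ be a second draw from $q'$. By Lemma A.1, $|u\cdot u'|\le3\gamma v\sqrt L$ outside a negligible event. By Markov's inequality again, the conditional probabilities of these exceptions are negligible, outside a negligible event. Now use
$$\operatorname{tr}\Sigma+\eta^2=\mathbb E[r^2\mid\theta'],\quad\operatorname{tr}\Sigma^2=\mathbb E[(u\cdot u')^2\mid\theta'],\quad u^\top\Sigma u=\mathbb E[(u\cdot u')^2\mid\theta',X].$$
The quantities $|r^2-v|$ and $|u\cdot u'|$ are bounded, and $\gamma v\ge1/\mathrm{poly}$. So $|\operatorname{tr}S+\eta^2/v-1|\le2\gamma$, and the second bound in (6) holds. Integrating the tail in Lemma A.1 gives the first.

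**Multiplier.** Let $u_s=X-\hat x(\theta_s,s)$ and
$$\Xi=\int_\tau^{\tau'}u_s\cdot dW_s+\frac12\int_\tau^{\tau'}\big(|u_s|^2+\eta^2-v(s)\big)\,ds+\frac b2(r^2-v).$$
Substituting $dW_s=d\theta_s-X\,ds$ shows that $\omega\cdot X-\Xi$ depends only on the observed path $(\theta_s)_{s\le\tau'}$. Hence
$$\omega\cdot u=\Xi-\mathbb E[\Xi\mid\text{path}].$$
Outside a negligible event, the last two terms of $\Xi$ total at most $Cm\gamma+1$ in absolute value, and the first has quadratic variation at most $Cm$. The exponential martingale inequality then gives $|\Xi|\le C\sqrt{mL}$, outside a negligible event. Since $\mathbb E\,\Xi^2\le\mathrm{poly}$, the Cauchy–Schwarz and Markov inequalities give the same bound for the conditional mean. Finally $\eta\sqrt b\le\sqrt m$. Thus $|\lambda-\eta^2/v|\le C\sqrt{L/m}$, which proves the rest of (6). □

### A.3 Local Access to the Denoiser

Let $\zeta$ be an inverse polynomial, fixed in Appendix D. We may assume $|\hat x_{\rm net}|\le1$. Call $\theta$ *reliable* at time $\tau$ if
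$$\mathbb E_\xi\big|(\hat x_{\rm net}-\hat x)(\theta+\zeta\xi,\tau)\big|^2\le\zeta^4,\qquad\xi\sim\mathcal N(0,I_d).$$

**Lemma A.3.** *For $\tau\ge1$, the point $\theta_\tau$ is reliable outside a negligible event. Within distance $2\zeta$ of a reliable point, polynomially many calls estimate $\hat x$ to error $Cd\zeta^2$ and $\Sigma$ to error $Cd^2\zeta$, with negligible failure probability.*

*Proof.* By joint convexity, the $\chi^2$ divergence of $\theta_\tau+\zeta\xi$ from $\theta_\tau$ is at most $(1-\zeta^4/\tau^2)^{-d/2}-1\le1$. The Cauchy–Schwarz and Markov inequalities give the first claim.

For $\tilde\theta$ within $3\zeta$ of a reliable $\theta$, average calls at $\tilde\theta+\zeta\xi$. Smoothing changes $\hat x$ by at most $Cd\zeta^2$. Shifting the Gaussian from $\theta$ to $\tilde\theta$ has bounded $\chi^2$ divergence, so the network error contributes at most $C\zeta^2$. Hoeffding's inequality controls the sampling error. Finite differences with step $\zeta$ give $\Sigma$. □

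## B THE LINEARIZED ANCHOR EQUATIONS

For $S\succeq0$, $B\in\mathbb R^{m\times d}$ and real $\lambda$, define
$$H=\begin{pmatrix}I-mS&S^{1/2}B^\top\\BS^{1/2}&-\lambda I\end{pmatrix},\qquad\mathcal D=\frac{m^me^{-m\lambda}}{m!}\,|\det H| .$$
Call $(S,\lambda)$ *admissible* if $m\operatorname{tr}S^2\le\operatorname{tr}S+\lambda$ and $|\lambda|\le2$. Admissibility implies $\|S\|\le\mathrm{poly}$.

**Lemma B.1 (Determinant).** *Let $(S,\lambda)$ be admissible. Let $B$ have independent $\mathcal N(0,\Gamma)$ rows, where $0\preceq\Gamma\preceq I$ and $\operatorname{rank}(I-\Gamma)\le2$. Then $\mathbb E\,\mathcal D^2\le\mathrm{poly}$.*

*Proof.* **Step 1: An exact second moment.** Take real weights $s_i$ with elementary symmetric polynomials $e_j$, and independent $g_i\sim\mathcal N(0,I_m)$. We claim that
$$\mathbb E\det\Big(\sum_is_ig_ig_i^\top\Big)^2=\frac{m!\,(m+2)!}6\big(3e_m^2-4e_{m+1}e_{m-1}+e_{m+2}e_{m-2}\big).\tag{7}$$
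Expand both determinants by Cauchy–Binet. Suppose two sets of $m$ columns share $m-j$ columns. Gram–Schmidt, applied to the shared columns first, shows that the product of their squared determinants has mean
$$(j!)^2\prod_{l=j+1}^ml(l+2)=\frac{m!\,(m+2)!}{(j+1)(j+2)} .$$
The corresponding monomial arises from $\binom{2j}j$ pairs of sets, and has coefficient $\binom{2j}{j+i}$ in $e_{m+i}e_{m-i}$. So (7) follows from
$$3\binom{2j}j-4\binom{2j}{j+1}+\binom{2j}{j+2}=\frac6{(j+1)(j+2)}\binom{2j}j .$$

**Step 2: Generating function.** By continuity, take $I-mS$ invertible. Then
$$|\det H|=\big|\det(I-mS)\,\det\big(\lambda I+BS(I-mS)^{-1}B^\top\big)\big| .$$
To produce the term $\lambda I$, append $l$ weights equal to $\lambda/l$ and let $l\to\infty$. Thus $\mathbb E(\det H)^2$ is the right side of (7), with $e_j$ replaced by the $j$th Taylor coefficient of
$$\Pi(t)=e^{\lambda t}\det(I-mS+t\Gamma S).$$
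By Cauchy's estimate, it suffices to prove $|\Pi(t)|\le\mathrm{poly}\cdot e^{m\lambda}$ on $|t|=m$.

**Step 3: The bound on the circle.** Write $\operatorname{Re}t=m(1-a)$, with $0\le a\le2$. Each eigenvalue $s$ of $S$ satisfies
$$|1+(t-m)s|=\sqrt{1+2a(m^2s^2-ms)}\le e^{a(m^2s^2-ms)} .$$
For $\Gamma=I$, admissibility then gives $|\Pi(t)|\le e^{m\lambda}$. For general $\Gamma$, work in an eigenbasis of $S$ and expand in principal minors of $t(\Gamma-I)S$. Only minors of order at most two survive, and their total size is polynomial. Each term omits at most two diagonal factors. Each omission increases the bound by a factor of at most $e^{1/2}$. □

**Lemma B.2 (Stability).** *Assume (6), and let $B$ have independent $\mathcal N(0,\Gamma)$ rows with $\Gamma=I-\hat u\hat u^\top$. Then $\|H^{-1}\|\le\mathrm{poly}$ outside a negligible event.*

*Proof.* With $p=S^{1/2}x$, the quadratic form of $H$ is
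$$Q(x,\nu)=|x|^2-m|p|^2+2\nu\cdot Bp-\lambda|\nu|^2 .$$
We find a negative subspace of dimension $m$ and a positive subspace of dimension $d$, each with inverse-polynomial margin. The Courant–Fischer theorem then gives the claim. We may assume $\|B\|\le\mathrm{poly}$. Since $k\ge CL$, the number $\delta$ is below any given constant.

**Step 1: Negative subspace.** Take $x=-S^{1/2}B^\top\nu$. Then $Q\le-\nu^\top(BSB^\top+\lambda I)\nu$. Write $BSB^\top=\sum s_ig_ig_i^\top$ with independent standard Gaussian $g_i$. Here
$$\sum s_i=\operatorname{tr}S-\hat u^\top S\hat u,\qquad\sum s_i^2\le C\gamma^2 .$$
Discarding the weights above $c'/m$ lowers their sum by at most $Cm\gamma^2/c'$. By Bernstein's inequality on a net, the remaining matrix is within $C(\gamma\sqrt m+c')$ of its mean, with probability $1-e^{-m}$. Choose $c'$ small and then $c$ small. We obtain $Q\le-|\nu|^2/2$.

**Step 2: Gaussian comparison.** Put $\lambda_+=\lambda+2\delta\ge\delta$, and take $\nu=Bp/\lambda_+$. Then
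$$Q\ge|x|^2-m|p|^2+|Bp|^2/\lambda_+ .$$
We show that the right side is at least $\delta$ on $|x|=1$.

We use Gordon's inequality (Thrampoulidis et al., 2015). For compact index sets, continuous $\psi$, and independent standard Gaussian $G,g,h$,
$$\mathbb P\Big(\min_w\max_\nu\{\nu^\top Gw+\psi(w,\nu)\}<t\Big)\le2\,\mathbb P\Big(\min_w\max_\nu\{|w|\,h\cdot\nu+|\nu|\,g\cdot w+\psi(w,\nu)\}\le t\Big).$$
By continuity, take $S$ invertible. Set $w=\Gamma^{1/2}p$, and let $\nu$ range over a ball whose radius tends to infinity. With $f=S^{1/2}\Gamma^{1/2}g$, it suffices to show that
$$|x|^2+x_0^2-m|p|^2>\delta\quad\text{for all }|x|=1,\qquad x_0:=\frac{(|h||w|+f\cdot x)_+}{\sqrt{\lambda_+}} .\tag{8}$$
Let $\bar f=(-f,\sqrt{\lambda_+})$. We have $\|S\|\le C\gamma$ and $L\gamma\le\delta$. So Gaussian concentration and (6) give, outside a negligible event,
$$\big||\bar f|^2-1\big|\le C\delta,\quad|h|^2\ge(1-C\delta)m,\quad|S^{1/2}f|^2\le CL\gamma^2,\quad(\hat u\cdot S^{1/2}f)^2\le CL^2\gamma^3 .$$

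**Step 3: Positive subspace.** Suppose (8) fails at $x$, and put $R=m|p|^2$. Decompose $(x,x_0)=\alpha\bar f/|\bar f|+x_\perp$ orthogonally. Then $R\ge1/2$ and
$$\alpha^2+|x_\perp|^2\le R+\delta\le2R .$$
The definition of $x_0$ gives $\alpha|\bar f|\ge|h||w|$, and $|w|^2=|p|^2-(\hat u\cdot p)^2$. Hence
$$|x_\perp|^2\le C\delta R+m(\hat u\cdot p)^2\le C\delta R+CmL^2\gamma^3R+CmL\gamma^2|x_\perp|^2 .$$
Since $mL\gamma^2\le c$ and $L\gamma\le\delta$, this gives $|x_\perp|^2\le C\delta R$. Therefore
$$R\le Cm\alpha^2|S^{1/2}f|^2+2m\|S\|\,|x_\perp|^2\le C(mL\gamma^2+m\gamma\delta)R\le C\sqrt c\,R .$$
For small $c$ this is a contradiction. □

## C COUNTING ANCHORS

At an anchor, let $a=A^\top\mu$. Let $B$ consist of the other $m$ rows of $A$, in an orthonormal basis that extends $\mu$. Define
$$\psi_u(B)=(r/\eta)^me^{-|Bu|^2/(2\eta^2)},\qquad\mathcal R(u)=\exp\Big(\frac m2\Big[\frac{r^2}v-1-\log\frac{r^2}v\Big]\Big).$$
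The function $\psi_u$ is the density, relative to a standard Gaussian matrix, of independent $\mathcal N(0,I-\hat u\hat u^\top)$ rows. If $|r^2/v-1|\le2\gamma$, then $\mathcal R(u)\le2$.

Put $t=\mu\cdot(y-Ax)=\lambda\sqrt{mv}-a\cdot u$. By (3),
$$q_{\theta,\tau}(dx)=e^{\Phi+\sqrt b\,t+b|u|^2/2}\,q'(dx),\qquad\ell(x)=\varphi_{\eta^2}(t)\,\varphi_{\eta^2}(Bu).$$
Completing the square in $t$ gives the exact identity
$$\ell(x)\,q_{\theta,\tau}(dx)=g\,\mathcal R(u)\,\psi_u(B)\,\varphi_{\eta^2}(t-\sqrt b\,\eta^2)\,q'(dx).\tag{9}$$

Write $\langle F\rangle=\mathbb E_A\int F\,dy$.

**Lemma C.1 (Kac–Rice identity).** *Let $\theta$ have the law of $\theta_\tau$. For every measurable $F\ge0$,*
$$\Big\langle\mathbb E_\theta\sum_{\rm anchors}gF\Big\rangle=c_m\sqrt{mv}\int\mathbb E[\mathcal DF]\,d\lambda,\qquad c_m\le C\sqrt m .$$
*On the right, $(\theta,\theta')$ has the law of $(\theta_\tau,\theta_{\tau'})$. Independently, $\mu$ is uniform and $B$ is standard Gaussian. Equation (3) determines $a$ and $y$.*

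*Proof.* For fixed $A$, equation (3) defines a smooth map $(\theta',\mu,\lambda)\mapsto(\theta,y)$. Its absolute Jacobian determinant is
$$\sqrt{mv}\,\left|\det\begin{pmatrix}I-b\Sigma&-\sqrt b\,B^\top\\B\Sigma&\lambda\sqrt{mv}\,I\end{pmatrix}\right|=(mv)^{(m+1)/2}\,|\det H| .$$
Apply the area formula to this map. Then, for fixed $(\theta',\mu,\lambda)$, change variables from $a$ to $\theta=\theta'-\sqrt b\,a-bz$. The Gaussian measure of $a$ becomes $\varphi_b(\omega)\,d\theta$, with $\omega=\sqrt b\,a$. Since $\sqrt b\,\mu\cdot y=\omega\cdot z+m\lambda$, equations (1) and (4) give
$$\varphi_b(\omega)\,e^\Phi=p(\theta'\mid\theta)\,e^{-m\lambda}.$$
Collecting constants gives $c_m=|\mathbb S^m|\,m!\,(e/(2\pi m))^{m/2}$. Stirling's formula bounds this by $C\sqrt m$. □

Call an anchor *good* for $X$ if $X\in\mathcal T(\theta')$, the bounds (6) and the conclusion of Lemma B.2 hold, and both $\theta$ and $\theta'$ are reliable.

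**Proposition C.2.** *Under $\mathbf P$, outside a negligible event, every admissible anchor with $|r^2/v-1|\le2\gamma$ at $x=X$ is good.*

*Proof.* Let $F$ indicate an anchor that violates the claim. Insert (9) into Lemma C.1. The factor $\sqrt{mv}\,\varphi_{\eta^2}(t-\sqrt b\,\eta^2)$ is the conditional density of the variable $\lambda$ in (5). So the expected number of violating anchors is $c_m\mathbb E[\mathcal D\mathcal RF]$. Here $(\theta,\theta',X,\lambda)$ is as in Lemma A.2, and $B$ is as in Lemma B.2.

By the Cauchy–Schwarz inequality and Lemma B.1, this is at most $\mathrm{poly}\cdot(\mathbb EF)^{1/2}$. Lemmas A.2, A.3 and B.2 show that $\mathbb EF$ is negligible. □

**Proposition C.3.** *At the original noise level, the following hold.*

1. *We have $\langle\mathbb E_\theta\sum g\rangle\le\mathrm{poly}$, where the sum runs over admissible anchors. The contribution of anchors with $\theta$ or $\theta'$ unreliable is negligible.*
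2. *With $\mathbf P$-probability at least $1-\mathrm{poly}/M$, every admissible anchor with $\int_{\mathcal T(\theta')}\ell\,dq_{\theta,\tau}\ge Z_\tau(\theta)/2$ satisfies $Z_\tau(\theta)\le Mg$.*

*Proof.* **Part 1.** Combine Lemmas C.1, B.1 and A.3.

**Part 2.** Put $U=\int_{\mathcal T}\psi_u(B)\,dq'$. By (9), a violating anchor has $Z_\tau\le4gU/\eta$. Hence
$$Z_\tau\le\frac{Z_\tau^2}{Mg}\le\frac{16\,gU^2}{M\eta^2}.$$
Given $(\theta,A)$, the density of $y$ is $Z_\tau$. By Lemma C.1, it therefore suffices to show $\mathbb E_B[\mathcal DU^2]\le\mathrm{poly}$ for admissible parameters.

Let $\varrho=u\cdot u'/(rr')$. The product $\psi_u\psi_{u'}$ is $(1-\varrho^2)^{-m/2}$ times the density of independent Gaussian rows with covariance
$$\big(I+(uu^\top+u'u'^\top)/\eta^2\big)^{-1}.$$
Lemma B.1 then gives
$$\mathbb E_B[\mathcal DU^2]\le\mathrm{poly}\cdot\iint_{\mathcal T^2}(1-\varrho^2)^{-m/2}\,dq'dq' .$$
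Since $1-\varrho^2\ge\eta^2/r^2$, we have
$$-\log(1-\varrho^2)\le\varrho^2\big(1+\log(r^2/\eta^2)\big)\le CL\varrho^2 .$$
As $mL\le cD$, Lemma A.1 bounds the double integral by a constant. □

## D TRACKING THE ANCHOR

**Parameters.** In this appendix, $\mathrm{poly}$ does not depend on $\zeta$. Take $\zeta$ to be a sufficiently small inverse polynomial and $\Delta=\zeta^2/\mathrm{poly}$. Neither exponent depends on $C_1$. The algorithm aborts if $\|A\|>n$.

We first analyze a *patched* algorithm. In it, any estimate that misses the error bound of Lemma A.3 is replaced by the exact value. Appendix E shows that the patch is rarely used.

**The sequence of problems.** In Step 2, each particle draws a Brownian motion $V$ in $\mathbb R^k$. It uses data $y+V_s$, noise variance $\eta^2+s$, and loss curve $v(\cdot)+s$. We decrease $s$ from $\zeta^{-8}$ to $0$, dividing $\eta^2+s$ by at most $1+\Delta$ at a time. Step 3 then advances $\tau$. Under $\mathbf P$, every problem in this sequence has the form studied in Appendix C.

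Between consecutive problems, the quantities $\theta$, $\tau'$, $\sqrt b$, $v^{-1/2}$ and $y/\sqrt v$ move by at most $\mathrm{poly}\cdot\sqrt\Delta$, outside a negligible event. We kill any particle that makes a larger move.

At $s=\zeta^{-8}$, we kill the particle unless $|y+V_s|/\sqrt{mv}\in[0.9,1.1]$. Otherwise there is an admissible anchor within $\zeta^2$ of
$$\Big(\theta_0,\ \frac{y+V_s}{|y+V_s|},\ \frac{|y+V_s|}{\sqrt{mv}}\Big),$$
and we start from this point.

**Conditioning.** Let $\mathcal J$ be the Jacobian of the system (3) in $(\theta',\mu,\lambda)$. At a good anchor, $\|\mathcal J^{-1}\|\le n^{C_2}$ for an absolute constant $C_2$. To see this, solve the linearized system as follows.

1. The third equation determines $\mu\cdot d\mu$.
2. Multiply the first equation by $\Sigma^{1/2}$, and project the second onto $\mu^\perp$. This gives a system with matrix $H$ for $(\Sigma^{1/2}d\theta',-\sqrt m\,d\mu_\perp)$.
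3. The original equations then give $d\theta'$ and $d\lambda$.

**The test.** At the start and after each Newton step, we kill the particle unless its estimates satisfy
$$\|\mathcal J^{-1}\|\le2n^{C_2},\qquad|\lambda|\le\tfrac32,\qquad m\operatorname{tr}S^2+\tfrac12\le\operatorname{tr}S+\lambda .$$

**Lemma D.1.** *The patched algorithm has the following properties.*

1. *Each live particle is within $\zeta^{3/2}$ of an exact admissible anchor. After a permitted move, the next problem has an admissible anchor within $\zeta/2$ of this one.*
2. *For live particles, the computed values of $G_j$ are correct to a factor $1\pm1/n$.*
3. *Along a path drawn from $\mathbf P$, outside a negligible event, the particle is never killed and all its anchors are good.*

*Proof.* **Part 1.** The test bounds the inverse Jacobian, and the second derivatives of (3) are polynomially bounded. The inverse function theorem gives the next anchor. The margins in the test make it admissible. A Newton step with the estimates of Lemma A.3 has error $\mathrm{poly}\cdot\zeta^2\le\zeta^{3/2}$.

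**Part 2.** We compute differences of $\Lambda$ by the trapezoid rule, along the paths of $(\theta,\tau)$ and $(\theta',\tau')$. A step has error at most $\mathrm{poly}\cdot(\zeta^3+\zeta\Delta)$. There are $\mathrm{poly}\cdot\zeta^{-2}\log(1/\zeta)$ steps, so the total error is $\mathrm{poly}\cdot\zeta\log(1/\zeta)$. The other terms of (4) are evaluated directly.

**Part 3.** The first anchor is admissible and has $|r^2/v-1|\le2\gamma$. A good anchor passes the test by (6), and its successor again has these two properties. Apply Proposition C.2 at every step, with a union bound. □

## E PARTICLE CORRECTION

### E.1 A Bound for Sequential Monte Carlo

Let $\mathbb Q$ be a path law with adapted weights $G_j\ge0$, where a zero weight stays zero. Let $G_{-1}>0$ be a constant. Run SMC with $N$ particles, proposals from $\mathbb Q$, incremental weights $G_j/G_{j-1}$ and multinomial resampling. Let $\hat Z_j$ be $G_{-1}$ times the product of the average incremental weights through step $j$.

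Conditioning on each resampling step gives the standard identity (Del Moral, 2004)
$$\mathbb E\Big[\frac{\hat Z_{j-1}}N\sum_{i=1}^NF(\text{particle }i\text{ at step }j)\Big]=\mathbb E_{\mathbb Q}[G_{j-1}F].\tag{10}$$

**Lemma E.1.** *Let $0\le h\le G_J$, and suppose $h_j:=\mathbb E_{\mathbb Q}[h\mid\mathcal F_j]\le MG_{j-1}$ for all $j\ge0$. Put $\bar h=\mathbb E_{\mathbb Q}h$, $\bar G_j=\mathbb E_{\mathbb Q}G_j$ and*
$$\mathcal V=\sum_{j=0}^J\big(M\bar G_{j-1}\bar h/N\big)^{1/2}.$$
*Then*
$$\bar G_J\,\big\|\mathrm{Law}(\text{output path})-G_J\mathbb Q/\bar G_J\big\|_{\rm TV}\le\mathcal V+2(\bar G_J-\bar h),$$
$$\bar h\ \mathbb P\Big(\min_{j<J}\hat Z_j<\frac{\bar h}{2M}\Big)\le2\mathcal V .$$

*Proof.* Let $Y_{-1}=\bar h$. Let $Y_j$ be $\hat Z_{j-1}/N$ times the sum of $h_j/G_{j-1}$ over the particles. Conditionally on the past, $Y_j$ is a sum of $N$ independent terms in $[0,M\hat Z_{j-1}/N]$, with total mean $Y_{j-1}$. Its conditional variance is thus at most $M\hat Z_{j-1}Y_{j-1}/N$. The Cauchy–Schwarz inequality gives
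$$\sum_j\mathbb E|Y_j-Y_{j-1}|\le\mathcal V .$$
Since $Y_j\le M\hat Z_{j-1}$, the second claim follows.

By (10), the left side of the first claim is at most $\mathbb E|\hat Z_J-\bar G_J|$. We have $\hat Z_J\ge Y_J$, and their difference has mean $\bar G_J-\bar h$. The triangle inequality completes the proof. □

### E.2 Proof of Theorem 4.3

**Step 1: The proposal.** By Girsanov's theorem, the unguided Euler sampler with step $\beta$ draws $\theta_0$ with KL error at most $Cd\beta\log n$. We may therefore treat Step 1 of the algorithm as exact.

Fix $(A,y)$. Let $\mathbb Q$ be the law of $\theta_0$ followed by Brownian increments, together with the tracker's randomness. By (1), $E_J\mathbb Q$ is the prior path law, and $E_JZ_T\mathbb Q/Z$ is the posterior path law. Under the latter, $\theta_J/T$ has law $\pi*\mathcal N(0,n^{-6}I)$. Set $G_{-1}=Z$, which cancels in the algorithm.

**Step 2: The good event.** Let $\mathcal G$ be the event that the particle survives, that $Z_{\tau_0}\le MZ$, and that $Z_{\tau_j}\le Mg$ at the tracked anchor for all $j<J$.

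The prior and posterior laws of $\theta_0$ are both mixtures of $\mathcal N(\tau_0x,\tau_0I)$ over the unit ball. By joint convexity, their $\chi^2$ divergence in either order is at most $e^{4\tau_0}=n^4$. Hence $\mathbf P(Z_{\tau_0}>MZ)\le2n^4/M$.

Given everything the tracker has seen by step $j$, the law of $X$ is $\ell q_{\theta_j,\tau_j}/Z_{\tau_j}$. By Lemma D.1, $X\in\mathcal T(\theta')$ outside a negligible event. By Markov's inequality, the mass condition in Proposition C.3 also holds outside a negligible event. Choosing $M=J\cdot\mathrm{poly}$ gives
$$\mathbf P(\mathcal G^c)\le1/n+\text{negligible}.$$

**Step 3: The patched sampler.** Set
$$h=(1-1/n)\,E_J\min\{Z_T(\theta_J),\ell(\theta_J/T)\}\,\mathbf 1_{\mathcal G}.$$
Then $h\le G_J$. The process $E_jZ_{\tau_j}$ is a $\mathbb Q$-martingale, and a permitted move changes it by a bounded factor. So $h_j\le CMG_{j-1}$.

Comparing two Gaussian densities in $y$ gives
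$$\big\langle\mathbb E_{\mathbb Q}\big[E_J\,|Z_T-\ell(\theta_J/T)|\big]\big\rangle\le\frac{\mathbb E|A(X-\theta_T/T)|}\eta\le\frac1n .$$
Therefore $\langle\bar h\rangle\ge1-C/n$. Also $\langle Z\rangle=1$, $\langle\bar G_J\rangle\le1+1/n$, and $\bar h\le\min\{Z,\bar G_J\}$.

Proposition C.3 gives $\langle\bar G_j\rangle\le\mathrm{poly}$. By the Cauchy–Schwarz inequality, $N=J^2M\cdot\mathrm{poly}$ makes $\langle\mathcal V\rangle\le1/n$. The measures $G_J\mathbb Q$ and $E_JZ_T\mathbb Q$ both dominate $h\mathbb Q$. Lemma E.1 now bounds the expected total variation error of the patched algorithm by $C/n$.

**Step 4: Removing the patch.** During Step 2 of the algorithm, Lemma D.1 shows that unreliable points have negligible probability under $\mathbf P$. The $\chi^2$ bound above transfers this to each initial particle.

During Step 3 of the algorithm, let $F$ indicate that a particle makes a permitted move and its new $\theta$ or $\theta'$ is unreliable. Its new anchor is admissible, and $G_{j-1}\le CE_jg$ by (4). So $\langle\mathbb E_{\mathbb Q}[G_{j-1}F]\rangle$ is negligible by Proposition C.3. Equation (10) and the second claim of Lemma E.1 give
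$$\big\langle\bar h\ \mathbb P(F\text{ occurs for some particle})\big\rangle\le2\langle\mathcal V\rangle+CJMN\cdot\text{negligible}.$$
Since $\langle Z-\bar h\rangle\le C/n$, the patch is used with probability at most $C/n$ plus a negligible term.

The exponents of $J$, $M$ and $N$ do not depend on $C_1$. Choosing $C_1$ large makes every negligible term at most $1/n$. □

## F HARD CONSTRAINTS, EXAMPLES AND LOWER BOUND

### F.1 Proof of Corollary 4.4

Let $y'=y+\eta w=A(X+\eta A^+w)$, where $A^+$ is the pseudoinverse. We have $\mathbb E|A^+w|^2=k/(d-k-1)\le2$. So, up to total variation $CF\eta$, the vector $X+\eta A^+w$ has law $q$ and is independent of $(A,w)$. Hence, on average, the law of $y$ given $(A,y')$ is within $CF\eta$ of $\mathcal N(y',\eta^2I)$.

By Theorem 4.3, we may replace the sampler's output by $X'+n^{-3}\xi$, where $X'$ is a posterior sample given $(A,y')$. Jointly, $X'\sim q$ and $y'=AX'+\eta w'$. By the previous paragraph, we may also replace $y$ by $y'-\eta w''$. Here $\xi,w',w''$ are independent standard Gaussians.

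The projected output is then
$$X'+n^{-3}(I-A^+A)\xi+\eta A^+(w'-w'').$$
The shift is independent of $X'$ and has mean norm at most $C\eta$. So the output, jointly with $A$, is within $C(1/n+F\eta)$ of $(X,A)$. In both cases, $y$ is obtained by applying $A$. □

### F.2 Proof of Proposition 5.1

**Slope.** The standard identity $-v'=\mathbb E\operatorname{tr}\Sigma^2$ and independence of the blocks give $-v'\le C\kappa^2v^2/p$.

**Concentration.** Let $u,u'$ be two conditionally independent samples given $\theta_\tau$, each minus the denoiser of $q_0$. Under $q_0$, both $|u|^2+\eta^2-v$ and $u\cdot u'$ are averages of $p$ independent centered subexponential variables. Put $t=C\kappa\sqrt{(h+L)/p}$. By Bernstein's inequality, both are at most $tv$ in absolute value, except with probability $e^{-2h}\beta^4$.

Let $f=dq/dq_0$. The law of $(\theta_\tau,X,X')$ under $q$ has density $f(X)f(X')/\mathbb E_{q_0}[f\mid\theta_\tau]$ relative to its law under $q_0$. The denominator is below $\beta^2$ with probability at most $\beta^2$. So under $q$, the same two bounds fail with probability at most $2\beta^2$.

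The two denoisers differ by $\bar u=\mathbb E_q[u\mid\theta_\tau]$. Both $u\cdot\bar u$ and $|\bar u|^2$ are conditional means of $u\cdot u'$. Markov's inequality gives $\big||u-\bar u|^2+\eta^2-v\big|\le Ctv$ with probability at least $1-\beta$.

**The two cases.** Case 1 holds because each block's loss is at most $4$ and $v\ge\eta^2$.

In Case 2, a block in $\mathbb R^l$ is observed with noise level $\sigma=\sqrt{p/\tau}$. Its error is the noise minus the noise's conditional mean, up to sign. So its loss has subexponential norm $O(\min\{1,\sigma^2\})$.

For $\sigma\le1$, the noisy density is $O(\sigma^{\alpha-l})$. Two conditionally independent samples therefore have density $\Omega(\sigma^{-\alpha})$, relative to the product of their marginals, on pairs within distance $\sigma$. Ahlfors regularity gives mass $\Omega(\sigma^\alpha)$ to an annulus with radii comparable to $\sigma$. So the mean loss is $\Omega(\sigma^2)$. Monotonicity of the mean loss covers $\sigma>1$. □

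### F.3 Proof of Theorem 5.2

**Construction.** Give each of $p$ blocks a codebook of $M=\lceil e^{60k/p}\rceil$ independent $\mathcal N(0,I_k/(9k))$ vectors. Let $U_i$ be uniform on the $i$th codebook, and let $X=p^{-1/2}(U_1,\dots,U_p)$. The denoiser returns its exact value plus fresh uniform noise in $[-\varsigma,\varsigma]^d$, with $\varsigma=e^{-k/p}$. It satisfies Assumption 4.2.

With probability at least $0.99$, all codewords have norm at most one, and Case 1 of Proposition 5.1 applies. We give the algorithm the loss curve averaged over such codebooks, so that the curve reveals nothing. Each individual curve is an average of $p$ independent bounded monotone functions. By Hoeffding's inequality at $O(p)$ levels, it is uniformly within $C\sqrt{\log p/p}$ of the averaged curve, with probability $0.99$. Assumption 4.1 then holds with $D=cp/L$.

Below, "with high probability" means with probability as close to one as we wish, for large $C$.

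**Step 1: The posterior is near $X$.** A posterior sample $X'$ satisfies $|A(X-X')|\le4\eta\sqrt k$ with high probability. For a fixed $u\ne0$ and $\rho<1$,
$$\mathbb P(|Au|\le\rho\sqrt k\,|u|)\le(e\rho^2)^{k/2}.$$
There are at most $e^{61k}$ candidates for $X'$. Take a union bound with a small constant $\rho$, and then choose $\eta$ small. We get $|X-X'|\le1/20$ with high probability.

**Step 2: The data say little about each block.** Averaged over the codebooks, $X$ is Gaussian. Given $(A,y)$, the block $3\sqrt k\,U_i$ has a law $\mathcal N(a_i,I-P_i)$, and $a_i\sim\mathcal N(0,P_i)$ given $A$. The matrix $P_i$ is bounded by the $i$th diagonal block of $A^\top(AA^\top)^{-1}A$.

Gaussian singular value bounds give $\|P_i\|\le15/p$, and hence $|a_i|^2\le30k/p$, for all $i$ with high probability. The density of $U_i$ given $(A,y)$, relative to its marginal law, then has second moment
$$\det(I-P_i^2)^{-1/2}\exp\big(a_i^\top(I+P_i)^{-1}a_i\big)\le e^{45k/p}.$$

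**Step 3: The denoiser hides the codewords.** Consider a reference run in which every $U_i$ is deleted from its codebook. At each call, and in each block, maximally couple its answer with the answer that includes $U_i$. The coupling fails with probability at most $\sqrt k\,w/\varsigma$, where $w$ is the weight that the query places on $U_i$.

Until block $i$ first fails, the reference run agrees with the run in which only $U_i$ is restored. Suppose first that $U_i$ is independent of $(A,y)$. It is then exchangeable with the other codewords in that run, so each $w$ has mean $1/M$. By Step 2 and the Cauchy–Schwarz inequality, the actual probability that some block fails, on the events above, is at most
$$p\Big(e^{45k/p}\cdot\frac{e^{k/p}\sqrt k}{M\varsigma}\Big)^{1/2}\le0.01 .$$
If no block fails, the true run agrees with the reference run.

**Step 4: Conclusion.** Given $(A,y)$, the reference output is independent of $X$. The conditional law of $X$ is Gaussian, with variance $1/(9d)$ in at least $d-k$ directions. So the output is at distance at least $1/4$ from $X$ with high probability. By Step 1, an early-stopped posterior sample is within $1/10$ of $X$ with high probability.

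Given the codebooks and $(A,y)$, both the true output and a posterior sample are independent of $X$. Their total variation distance, averaged over codebooks and data, is therefore at least $0.9$. Some codebook satisfying both assumptions thus has error at least $1/2$. □
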